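# A Threshold Theorem for the Stability of Evolutionary Optimizers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic optimizers lie in a normed vector space, so one may ask how far a good optimizer is from the nearest bad one. This paper studies that distance for evolutionary algorithms on $n$-bit strings. Every unbiased algorithm that uses only mutation is within $1/n$ of an optimizer that never finds the optimum. With three parents, the distance can be made almost $1/2$. For every $\epsilon<1/2$, any symmetric problem class that can be solved in $T\ge n$ evaluations has an unbiased optimizer whose entire $\epsilon$-ball solves it in $O(nT)$ evaluations. The constant is sharp. For every fixed number of parents there is an easy class on which any such optimizer, blended half and half with a suitable partner, needs $\Omega(2^n)$ evaluations. On OneMax, the critical distances for one, two, and three parents are exactly $1/n$, $1/2$, and $1$.

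**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**Keywords**

Evolutionary computation, optimizer space, black-box complexity, crossover, fault tolerance

## 1. INTRODUCTION AND MOTIVATION

Much is known about evolutionary algorithms whose fitness evaluations are unreliable [1, 14, 20], but far less about algorithms whose genetic operators are unreliable. The framework of Lockett and Miikkulainen [13] suggests a way to study the latter. It treats optimizers as a convex subset of a normed space, in which two optimizers are close if they propose nearly the same distribution after every history. The continuity of performance on this space was studied by Lockett [12]. Continuity does not say how large a perturbation an optimizer can absorb, however, and the direct coupling argument protects a run of $T$ steps only up to a distance of order $1/T$.

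This paper asks how large a ball around an evolutionary algorithm can consist entirely of efficient optimizers. Such a ball contains every sufficiently accurate implementation of the algorithm and every blend with a sufficiently small share of another method. The question appears not to have been studied. Its closest relatives outside the field concern circuits with unreliable gates [21], imperfect random sources [17], and random walks biased by a controller [3].

The answer depends on the number of parents, in the sense of the unbiased black-box model of Lehre and Witt [11]. First, mutation alone tolerates no constant perturbation, whereas two parents solve OneMax in linear time throughout a ball of any radius below $1/2$. This extends the bound of Doerr et al. [5] from radius zero to the largest possible range. Second, three parents attain every radius below $1/2$ on every symmetric problem class, at the cost of a factor $O(n)$. Earlier simulations of unrestricted algorithms by unbiased ones [4, 6, 16] assume exact operators and use a number of parents that grows with the simulated dimension. Third, no fixed number of parents attains the radius $1/2$ on all classes, although an unbounded number attains every radius below $1$. These conclusions are developed in turn.

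## 2. THE STABILITY PROBLEM

The search domain is $X=\{0,1\}^n$ with $n\ge5$, and fitness functions $f:X\to\mathbb R$ are minimized. Hamming distance is denoted by $d$, the complement of $x$ by $\bar x$, and exclusive or by $\oplus$. The isometry group $\Gamma$ of $X$ is generated by permutations of positions and translations $x\mapsto x\oplus y$. It has $2^nn!$ elements.

### 2.1 Optimizers and Their Neighborhoods

As in [13], an *optimizer* $\mathcal G$ assigns a probability distribution $\mathcal G[t,f]$ on $X$ to each finite trajectory $t=(t^1,\dots,t^{|t|})$ and each fitness function $f$. A run repeatedly samples this distribution and appends the result to $t$. The distance between optimizers is

$$\|\mathcal G-\mathcal H\|=\sup_{t,f}\ \max_{A\subseteq X}\ \big|\mathcal G[t,f](A)-\mathcal H[t,f](A)\big|.$$

Let $\tau(\mathcal G,f)$ be the expected number of steps until a minimizer of $f$ is sampled.

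*Definition 1.* The *runtime of $\mathcal G$ at radius $\epsilon$* on a class $F$ of fitness functions is

$$\tau_\epsilon(\mathcal G,F)=\sup\{\tau(\mathcal H,f): f\in F,\ \|\mathcal H-\mathcal G\|\le\epsilon\}.$$

Thus an adversary who knows $f$ and the whole history may relocate probability $\epsilon$ at every step. In particular, the supremum covers the convex combination $(1-\epsilon)\mathcal G+\epsilon\mathcal K$ for every optimizer $\mathcal K$.

An optimizer is *trajectory-restricted* if $\mathcal G[t,f]$ depends on $f$ only through its values along $t$. These optimizers are the unrestricted black-box algorithms of [7], and they provide the standard of comparison.

*Definition 2.* A class $F$ is *symmetric* if $f\circ\gamma\in F$ for all $f\in F$ and $\gamma\in\Gamma$. It has *complexity at most $T$* if some trajectory-restricted optimizer $\mathcal A$ has $\tau(\mathcal A,f)\le T$ for all $f\in F$.

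### 2.2 Optimizers of Bounded Arity

An evolutionary algorithm separates selection, which sees fitness values, from variation, which sees a few parents. An *operator of arity $j$* assigns a distribution on $X$ to each $j$-tuple of points. It is *unbiased* if it commutes with $\Gamma$ [11]. Examples are uniform sampling, which is the only one of arity zero, as well as Bernoulli mutation, uniform crossover, and $(x,y,z)\mapsto x\oplus y\oplus z$.

*Definition 3.* An optimizer $\mathcal G$ is *$k$-ary* if $\mathcal G[t,f]$ results from choosing an operator of arity at most $k$, choosing the indices of its parents in $t$, and applying it. The choices may be random, but their distribution depends only on $(f(t^1),\dots,f(t^{|t|}))$. The optimizer is *unbiased* if all of its operators are.

Only the center of the ball in Definition 1 is required to have this form. The perturbed optimizer $\mathcal H$ is arbitrary.

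### 2.3 Notation and Conventions

Optimizers will be described as procedures that choose operators and parents deterministically. The internal state of a procedure can therefore be recomputed from the history, and all of its randomness is exposed to the adversary. An operator whose description does not apply to its arguments returns its first parent.

Probabilities under $\mathcal G$ are called *nominal*. Other probabilities refer to a run of an arbitrary $\mathcal H$ with $\|\mathcal H-\mathcal G\|\le\epsilon$. The upper bounds use only the following fact: given any past, the mean of a $[0,1]$-valued function of the next point is within $\epsilon$ of its nominal mean. When $\epsilon<1/2$, write

$$\delta=\tfrac12-\epsilon,$$

so that an event of nominal probability at least $1/2$ has probability at least $\delta$. Constants in $O(\cdot)$ may depend on $\epsilon$, and $\log$ has base two.

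## 3. ONE, TWO, AND THREE PARENTS

A perturbation can remove unlikely events entirely. This section derives the resulting limits and shows that they are attained on OneMax.

### 3.1 Blocking the Optimum

THEOREM 3.1. *Let $f$ have a unique minimizer $z$, and let $\mathcal G$ be unbiased. If $\mathcal G$ is unary, then $\tau_{1/n}(\mathcal G,\{f\})=\infty$. If $\mathcal G$ is binary, then $\tau_{1/2}(\mathcal G,\{f\})=\infty$.*

PROOF. Let $Z=\{z,\bar z\}$ and consider parents $x,y\notin Z$ at distance $m$, with $y=x$ for a unary operator. Let $O_{ij}$ be the set of points obtained from $x$ by flipping $i$ of the positions where the parents differ and $j$ of the others. These sets are the orbits of the isometries fixing both parents. The offspring distribution is therefore a mixture of uniform distributions on them.

In the unary case, an orbit that meets $Z$ has $0<j<n$ and hence at least $n$ elements. If it contains $Z$, then $j=n/2$ and it has $\binom n{n/2}\ge2n$ elements. So $Z$ has probability at most $1/n$. The same bound holds for uniform sampling.

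In the binary case, the singleton orbits are $x,y,\bar x,\bar y$, none of which lies in $Z$. An orbit that contains $Z$ has $i=m/2$ and $j=(n-m)/2$, and thus at least $2^{n/2}>4$ elements. So $Z$ has probability at most $1/2$.

On trajectories avoiding $Z$, let $\mathcal H$ move the mass of $Z$ to a fixed point outside $Z$. Elsewhere let $\mathcal H=\mathcal G$. Then $\mathcal H$ is within the stated distance and never samples $z$. □

The usual genetic algorithms are nearly as fragile as mutation alone. Recall that a masked crossover copies each bit from one of the parents [13].

PROPOSITION 3.2. *Suppose $\mathcal G$ samples $K$ initial points uniformly and creates each later point by masked crossover of earlier points, followed by Bernoulli mutation at a fixed rate $p\le1/2$. Then $\tau_{(\ln n)/n}(\mathcal G,\{f\})=\infty$ for every $f$ with a unique minimizer $z$.*

PROOF. If $p\ge(\ln n)/n$, then $z$ never has probability above $(1-p)^n\le1/n$, and this mass can be removed. Otherwise, suppress all mutations of the first bit, which moves $\mathcal G$ by at most $p$. With probability $2^{-K}$ every initial point differs from $z$ in that bit, and then so does every later point. □

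### 3.2 Example: OneMax

Let $\mathrm{OM}$ be the class of functions $f(x)=d(x,z)$ with $z\in X$. Part (b) below combines the two-point algorithm of Doerr et al. [5] with the backtracking used for noisy search by Feige et al. [8].

THEOREM 3.3. *There are unbiased optimizers $\mathcal G$ of the following kinds:*

*(a) for each $\epsilon<1/n$, a unary one with $\tau_\epsilon(\mathcal G,\mathrm{OM})<\infty$;*

*(b) for each fixed $\epsilon<1/2$, a binary one with $\tau_\epsilon(\mathcal G,\mathrm{OM})=O(n)$;*

*(c) for each fixed $\epsilon<1$, a ternary one with $\tau_\epsilon(\mathcal G,\mathrm{OM})=n^{O(1)}$.*

PROOF. Each optimizer starts with a uniform sample $x_0$. For (a), flip one random bit of the best point so far. The result is an improvement with probability at least $1/n-\epsilon$.

For (b), define the *weight* of a pair $(x,y)$ as $f(x)+f(y)$, and call the pair *valid* if its weight equals $d(x,y)$. Equivalently, $x$ and $y$ are correct wherever they agree. To test a pair of weight $w$, apply the operator that returns $x$ if $d(x,y)=w$ and a random neighbor of $x$ otherwise. Vote for validity if the offspring has fitness $f(x)$. Each vote is right with probability at least $1/2+\delta$ given the past. By the Azuma–Hoeffding inequality, the majority of $O(1)$ votes is wrong with probability at most $\beta=\delta/4$.

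Maintain a stack of pairs, initially empty, and proceed in rounds.

- If the stack is empty, apply the complement operator to $x_0$, and push the pair formed by $x_0$ and the offspring.
- Otherwise test the top pair, and pop it if it fails. If it passes, name it $(x,y)$ with $f(x)\ge f(y)$, and flip in $x$ one random position where $x$ and $y$ differ. If the offspring $x'$ has $f(x')=f(x)-1$, push $(x',y)$.

Let $\Phi$ be the number of valid pairs on the stack minus $\beta$ times the number of invalid pairs. The weights on the stack are distinct, and valid weights lie in $\{0,\dots,n\}$, so $\Phi\le n+1$.

Consider a round that begins before $z$ has been sampled. If the stack is empty, the expected increase of $\Phi$ is at least $1/2-\beta$. If the top pair is invalid, it is at least $\beta(1-2\beta)$. If the top pair is valid, then $x$ is wrong in at least half of the positions where it differs from $y$. After a passed test, a valid pair is therefore pushed with probability at least $\delta$, and the expected increase is at least $(1-\beta)\delta-2\beta$. All three quantities are at least $\delta/8$. Hence the expected number of rounds is at most $8(n+1)/\delta$, and each takes $O(1)$ steps.

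For (c), let $x$ be the best point at the start of a round. Request $\bar x$ as the root of a binary tree of depth $\lceil\log n\rceil$. The first child $y'$ of a node $y$ is requested by flipping in $x$ a random half, rounded up, of the positions where $x$ and $y$ differ. The second child is requested as $x\oplus y\oplus y'$. The tree takes $O(n)$ steps.

Fix a position where $x$ is wrong, and follow the branch whose nodes differ from $x$ there. With probability at least $(1-\epsilon)^{2\lceil\log n\rceil+1}=n^{-O(1)}$, the root and both children at each level of this branch lie in the supports of their nominal distributions. The leaf then corrects that position and changes no other. At most $n$ successful rounds are needed. □

The critical radii on OneMax are thus $1/n$, $1/2$, and $1$. These optimizers rely on the fact that OneMax reports a distance. The next section supplies tools that work without such help.

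## 4. RELIABLE OPERATIONS

An unbiased optimizer faces three obstacles on a general problem. It may see only a single fitness value, it cannot inspect an offspring to learn whether it was altered, and it has no trustworthy randomness. The first two subsections assume $\epsilon<1/2$.

### 4.1 Leaving a Plateau

Uniform sampling cannot leave a plateau that covers all but a fraction $\epsilon$ of the domain, since the exits can be removed. The remedy is to cover half of the domain by random translates of the exits, as in Lautemann's argument [10].

LEMMA 4.1. *Let $F$ be symmetric with complexity at most $T\in\mathbb N$. Let $f\in F$, and let $a$ be a sampled point that is not a minimizer. A fixed sequence of $O(T)$ unbiased operations of arity at most three samples a point $b$ with $f(b)\ne f(a)$ with probability at least $\delta/4$.*

PROOF. Let $A=\{x:f(x)\ne f(a)\}$ have density $p$, and let $\mathcal A$ be as in Definition 2. Choose $\gamma\in\Gamma$ uniformly, and independently run $\mathcal A$ on the constant function $f(a)$. The run of $\mathcal A$ on $f\circ\gamma$ can be coupled to agree with this run up to and including the first point in $\gamma^{-1}(A)$. Each point of the constant run lies in $\gamma^{-1}(A)$ with probability $p$. By Markov's inequality, the run on $f\circ\gamma$ reaches a minimizer within $2T$ steps with probability at least $1/2$. Minimizers lie in $\gamma^{-1}(A)$, so $p\ge1/(4T)$.

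Put $M=\lceil8T/\delta\rceil$. Request uniform samples $y_1,\dots,y_M$, then a uniform sample $x$, and then $x\oplus a\oplus y_i$ for each $i$. Let

$$U_j=\bigcup_{i\le j}(A\oplus a\oplus y_i),$$

and let $\mu_j$ be its density. The fraction of $A\oplus a\oplus y_j$ outside $U_{j-1}$ has nominal mean $1-\mu_{j-1}$. While $\mu_{j-1}<1/2$, the density therefore grows by at least $p\delta$ in expectation. Summing gives

$$1\ge \mathbb E\,\mu_M\ge Mp\delta\,\Pr(\mu_M<1/2)\ge2\Pr(\mu_M<1/2).$$

If $\mu_M\ge1/2$, then $x\in U_M$ with probability at least $\delta$. In that case $x\oplus a\oplus y_i\in A$ for some $i$, and the first such request is carried out faithfully with probability at least $1/2$. □

### 4.2 Measuring Distances

Any two fitness values suffice to open a channel from the operators to the selection rule. A *question* asks whether $d(u,v)\in E$, for sampled points $u,v$ and a set $E$ of integers.

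LEMMA 4.2. *Suppose points $a,b$ with $f(a)\ne f(b)$ have been sampled. For $0<\beta<1/2$, any question can be answered with error probability at most $\beta$ using $O(\log(1/\beta))$ binary unbiased operations.*

PROOF. Suppose first that $f(u)\ne f(v)$. Apply the operator that returns $u$ if $d(u,v)\in E$ and $v$ otherwise, and vote yes if the offspring has fitness $f(u)$. The vote is right with probability at least $1/2+\delta$ given the past, so a majority of repeated votes settles this case.

Next, the parity of $d(u,w)$ can be found for any sampled $u,w$ in $O(1)$ steps with error at most $\delta/2$. If $f(u)\ne f(w)$, use the first case. Otherwise choose $c\in\{a,b\}$ with $f(c)\ne f(u)$, and apply the first case to both terms of

$$d(u,w)\equiv d(u,c)+d(c,w)\pmod 2.$$

For general $u,v$, apply the operator that returns $u$ if $d(u,v)\in E$ and a random neighbor of $u$ otherwise. Call the offspring $w$, estimate the parity of $d(u,w)$, and vote yes if it is even. This vote is right with probability at least $1/2+\delta/2$ given the past. By the Azuma–Hoeffding inequality, the majority of $r$ such votes is wrong with probability at most $e^{-r\delta^2/2}$. □

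### 4.3 Generating Random Tapes

Fair coins cannot be extracted from adversarially biased ones [17], but a short list of candidates is enough. The next lemma is the block-source extraction of Nisan and Zuckerman [15] and Srinivasan and Zuckerman [19], with a proof included for completeness.

It uses the leftover hash lemma [9] in the following form. Let $Y$ and $S$ be independent elements of the field with $2^\ell$ elements, where $S$ is uniform and no value of $Y$ has probability above $2^{-\kappa}$. For $m\le\ell$, the string $S$ followed by the first $m$ bits of the product $SY$ is within total variation distance $2^{(m-\kappa)/2}$ of uniform.

LEMMA 4.3. *Fix $q\in\mathbb N$ and $\rho<1$. Suppose that one step yields a $q$-bit symbol, no value of which has probability above $\rho$ given the past. There is a constant $D=D(q,\rho)$ such that $O(R)$ steps yield a list of $D$ strings in $\{0,1\}^R$ with the following property. Any set of density at least $1/4$, fixed before these steps, meets the list with probability at least $1/8$.*

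PROOF. Put $\alpha=\log(1/\rho)/(2q)\le 1/2$. For $\ell\ge q$, concatenating $\lfloor\ell/q\rfloor$ symbols and padding with zeros gives an $\ell$-bit block, no value of which has probability above $2^{-\alpha\ell}$. Define $m_j=\lfloor\alpha\ell_j/2\rfloor$ and $\ell_{j+1}=\ell_j+m_j$. Choose the constant $\ell_0\ge q$ so large that the $\ell_j$ grow geometrically and $\sum_j2^{-\alpha\ell_j/4}\le1/8$. Let $r$ be least with $\ell_r\ge R$.

Draw blocks $Y_{r-1},\dots,Y_0$ in that order, with $Y_j$ of length $\ell_j$. This takes $O(R)$ steps. For a seed $S_0$ of length $\ell_0$, let $S_{j+1}$ be $S_j$ followed by the first $m_j$ bits of $S_jY_j$. List the first $R$ bits of $S_r$ for each of the $D=2^{\ell_0}$ seeds.

For the analysis, let $S_0$ be uniform and independent of the run. The claim is that, given the history before $Y_{j-1},\dots,Y_0$ are drawn, $S_j$ is within $e_j=\sum_{i<j}2^{-\alpha\ell_i/4}$ of uniform. This is clear for $j=0$. The history in the claim for $j$ includes $Y_j$. Consequently, given the history before $Y_j$, the pair $(Y_j,S_j)$ is within $e_j$ of $Y_j$ paired with an independent uniform string. The leftover hash lemma gives the claim for $j+1$. The prefix of $S_r$ thus lies in the given set with probability at least $1/4-1/8$. □

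## 5. STABILITY BELOW ONE HALF

The three lemmas can now be assembled into a stable version of an arbitrary optimizer. The construction runs that optimizer in a virtual coordinate system, an idea used for exact operators in [4, 6]. The cost of checking each offspring is offset by a table of blocks, as in the method of Arlazarov et al. [2].

THEOREM 5.1. *Fix $\epsilon<1/2$. For every symmetric class $F$ of complexity at most $T$, where $T\ge n$, there is a ternary unbiased optimizer $\mathcal G$ with $\tau_\epsilon(\mathcal G,F)=O(nT)$.*

PROOF. Assume that $T$ is an integer and, since exhaustive search is available, that $T\le2^n$.

*Tapes.* Stop the optimizer $\mathcal A$ of Definition 2 after $2T$ steps. Round its distributions so that all probabilities are multiples of $2^{-r}$, where $r=n+\lceil\log 8T\rceil$. Each distribution changes by at most $2^{n-r}\le 1/(8T)$ in total variation. The result is a deterministic procedure that reads a tape of $R=2Tr=O(nT)$ bits and makes $2T$ queries. For each function in $F$, a fraction at least $1/2-1/4$ of the tapes are *good*, meaning that the procedure queries a minimizer.

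*Constructions.* A *construction* consists of an operator, its parents, and a target set. The target must have nominal probability at least $1/2$, and membership in it must be decidable by $O(1)$ questions. An *attempt* applies the operator and asks these questions by Lemma 4.2. Attempts are repeated until an offspring is accepted.

*Cycles.* The optimizer $\mathcal G$ repeats the following cycle.

1. Request a uniform point $a$ and apply Lemma 4.1. If no point $b$ with $f(b)\ne f(a)$ appears, end the cycle.

2. Put $u_0=a$. For $j=1,\dots,n$, construct $u_j$ by flipping in $u_{j-1}$ a random position where it agrees with $u_0$. The target is given by $d(u_j,u_{j-1})=1$ and $d(u_j,u_0)=j$. There is then a unique $\gamma\in\Gamma$ with $\gamma(1^j0^{n-j})=u_j$ for all $j$. For $I\subseteq\{1,\dots,n\}$ with indicator string $1_I$, write $\langle I\rangle=\gamma(1_I)$.

3. Construct each $\langle\{j\}\rangle=u_0\oplus u_{j-1}\oplus u_j$. It is the only point at distances $1,j,j-1$ from $u_0,u_{j-1},u_j$, respectively. For disjoint $I$ and $J$, the point
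$$\langle I\cup J\rangle=u_0\oplus\langle I\rangle\oplus\langle J\rangle\tag{1}$$
can also be constructed, since it is the only point at distances $|I|+|J|,|J|,|I|$ from $u_0,\langle I\rangle,\langle J\rangle$. Put $h=\lfloor\log T\rfloor\le n$, and divide the positions into $\lceil n/h\rceil$ blocks of size at most $h$. Use Equation 1 to construct $\langle I\rangle$ for every subset $I$ of every block.

4. Obtain $D$ tapes from Lemma 4.3. A one-bit symbol is produced by requesting $a$ or $b$ with equal probability and recording whether the offspring has fitness $f(a)$. Here $\rho=1/2+\epsilon$.

5. Run the deterministic procedure on each tape. When it queries $1_I$, construct $\langle I\rangle$ from one table entry per block by Equation 1, and answer with $f(\langle I\rangle)=(f\circ\gamma)(1_I)$.

Let $P=O(nT/h)$ be an upper bound on the number of constructions in a cycle. The cycle is abandoned if it would need more than $\lceil32P/\delta\rceil$ attempts in all. At most $O(P)$ questions are then asked. Spending $O(\log P)=O(h)$ steps on each makes the probability of any wrong answer at most $1/32$. Every cycle therefore lasts $O(nT)$ steps.

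*Success.* Condition on any past, and suppose that $a$ is not a minimizer. Step 1 succeeds with probability at least $\delta/4$. After that, the cycle can fail in only three ways.

- Some answer is wrong. This has probability at most $1/32$.
- The attempts run out with no wrong answer. Consider the attempts up to and including the first one with a wrong answer, or all attempts if there is none. Each lands in its target with conditional probability at least $\delta$, and at most $P$ of them do so. Their expected number is at most $P/\delta$, so this failure has probability at most $1/32$.
- Step 4 is reached with no wrong answer, but no tape is good for $f\circ\gamma$. This function belongs to $F$ and is determined before Step 4. The probability is at most $7/8$ by Lemma 4.3.

In all other cases a minimizer of $f$ is sampled. Each cycle thus succeeds with probability at least $(\delta/4)(1/16)$, whatever preceded it, and the expected number of cycles is at most $64/\delta$. □

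If no plateau dominates the domain, two parents suffice. The next result covers LeadingOnes and all classes of injective functions, for example. By Theorem 3.1, its range of $\epsilon$ cannot be enlarged for any class containing a function with a unique minimizer.

THEOREM 5.2. *In Theorem 5.1, suppose also that no $f\in F$ takes any one value on more than half of $X$. Then there is a binary unbiased optimizer $\mathcal G$ with $\tau_\epsilon(\mathcal G,F)=O(nT\log n\log T)$.*

PROOF. In Step 1, a second uniform sample supplies $b$ with probability at least $\delta$. Steps 2 and 4 are already binary. Omit Step 3, and in Step 5 build $\langle I\rangle$ from $u_0$ one element at a time, as follows.

Suppose that $v=\langle J\rangle$ is available and $j\notin J$. Call $y$ *marked* if the $j$th bit of $\gamma^{-1}(y)$ is one. The difference $d(y,u_j)-d(y,u_{j-1})$ equals $-1$ for marked points and $+1$ for the others. It can be determined by $O(1)$ questions about residues modulo three.

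Construct $y=\bar v$, which is marked and is the only point at distance $n$ from $v$. While $m=d(v,y)\ge2$, flip in $v$ a random set of $\lceil m/2\rceil$ positions where $v$ and $y$ differ. The target is the set of marked points at distance $\lceil m/2\rceil$ from $v$, and its nominal probability is at least $1/2$. Replace $y$ by the accepted offspring. After at most $\lceil\log n\rceil$ rounds, $y=\langle J\cup\{j\}\rangle$.

The previous analysis applies with $P=O(nT\log n)$ and $O(\log T)$ steps per attempt. □

At the other extreme, an operator may take the whole trajectory as its parents. Rowe and Vose showed that unbiasedness then costs nothing at radius zero [16]. Stability is also easier in this case.

THEOREM 5.3. *If the arity is unbounded, then the conclusion of Theorem 5.1 holds for every fixed $\epsilon<1$.*

PROOF. Suppose a procedure bases its choices on the fitness values and the pairwise distances in the trajectory. For each fixed fitness sequence, its next step is then an unbiased operator applied to the whole trajectory. Questions can therefore be answered exactly and at no cost, and Step 1 need only sample $a$. All constructions in the proof of Theorem 5.1 have nominal probability one, so $1-\epsilon$ can replace $\delta$.

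For Step 4, choose $q$ with $\rho=\epsilon+2^{-q}<1$. Request a uniform point $y$, and use as the symbol the first $q$ bits of $\gamma^{-1}(y)$, which are determined by the distances to the $u_j$. If $n<q$, construct all $2^n=O(1)$ points instead. The remainder of the proof is unchanged. □

## 6. INSTABILITY AT ONE HALF

Theorems 3.3 and 5.3 might suggest that the attainable radius increases toward one with the number of parents. It does not. At radius $1/2$, an adversary can turn two fitness values into fair coin flips without falsifying any evaluation. Selection then learns nothing, and the optimizer becomes a circuit whose gates are its operators. A counting argument in the manner of Shannon [18] shows that there are too few such circuits.

### 6.1 A Family of Recognizable Functions

Let $k=k(n)\ge1$ be bounded by a polynomial, and let $n$ be sufficiently large. Put $N=2^n$, and let $W$ be an index set with $N^{k+3}$ elements.

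LEMMA 6.1. *There are functions $g_w:X\to\{0,1\}$ for $w\in W$, and a set $Q$ of $O(kn+n\log n)$ points, such that the restriction of $g_w\circ\gamma$ to $Q$ determines the pair $(w,\gamma)\in W\times\Gamma$.*

PROOF. Let $C=|W||\Gamma|$, so that $\log C=O(kn+n\log n)$. Choose all values $g_w(x)$ as independent fair bits, and compare $g_w\circ\gamma$ with $g_{w'}\circ\gamma'$ for two distinct pairs.

If $w\ne w'$, the disagreements at the $N$ points are independent fair events. If $w=w'$, then $\sigma=\gamma'\gamma^{-1}$ is an affine map over the two-element field other than the identity, so it moves at least $N/2$ points. A cycle of length $c\ge2$ contains at least $c/3$ disjoint pairs $\{y,\sigma y\}$. There are thus at least $N/6$ such pairs, and the events $g_w(y)\ne g_w(\sigma y)$ on them are independent and fair.

In both cases, Hoeffding's inequality bounds the probability of fewer than $N/24$ disagreements by $e^{-N/48}$. Since $C^2e^{-N/48}<1$, the $g_w$ can be chosen so that any two of the $C$ functions differ on at least $N/24$ points. A sample of $s$ uniform points then fails to separate them all with probability at most $C^2(23/24)^s$. This is less than one for some $s=O(\log C)$. □

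### 6.2 The Midpoint of Two Optimizers

The perturbation below is an ordinary convex combination, and the operators of $\mathcal G$ need not be unbiased.

THEOREM 6.2. *There is a symmetric class $F$ of complexity $O(kn+n\log n)$ with the following property. For every $k$-ary optimizer $\mathcal G$, there are an optimizer $\mathcal K$ and a function $f\in F$ such that*

$$\tau\big(\tfrac12\mathcal G+\tfrac12\mathcal K,\ f\big)\ge2^{n-3}.$$

*In particular, $\tau_{1/2}(\mathcal G,F)\ge2^{n-3}$.*

PROOF. Take $g_w$ and $Q$ from Lemma 6.1. For points $z_w$ to be chosen below, let $f_w$ agree with $g_w$ except that $f_w(z_w)=-1$. Set $F=\{f_w\circ\gamma:w\in W,\ \gamma\in\Gamma\}$. Evaluating $Q$ either finds the minimizer or reveals $(w,\gamma)$, so $F$ has complexity at most $|Q|+1$. No $g_w$ is constant, because $g_w\circ\gamma$ determines $\gamma$. Fix points $a_{w,0}$ and $a_{w,1}$ with $g_w(a_{w,c})=c$.

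*Programs.* Put $L=N/4$. A *program* is a list of $L$ instructions. Instruction $s$ consists of indices $i_1,\dots,i_k\in\{0,\dots,s-1\}$, a map $\varphi_s:X^k\to X$, and a bit $c_s$. Its execution on $w$ starts from the dummy point $x_0=0^n$ and computes

$$y_s=\varphi_s(x_{i_1},\dots,x_{i_k}),\qquad x_s=\begin{cases}y_s&\text{if }g_w(y_s)=c_s,\\ a_{w,c_s}&\text{otherwise.}\end{cases}\tag{2}$$

The program *solves* $w$ if $z_w\in\{x_1,\dots,x_L\}$. The logarithm of the number of programs is at most

$$L\,(1+kn+nN^k)\le N^{k+2}.$$

Choose the $z_w$ independently and uniformly. Executions do not depend on these points, so a fixed program solves the indices $w$ independently, each with probability at most $1/4$. By Hoeffding's inequality, it solves more than half of them with probability at most $\exp(-N^{k+3}/8)$. By a union bound, the $z_w$ can be fixed so that no program solves more than half of $W$.

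*The partner.* Given $\mathcal G$, let $\mathcal K_w[t,f]$ be the distribution of $a_{w,1-g_w(y)}$ for $y\sim\mathcal G[t,f]$. Put $\mathcal H_w=\frac12\mathcal G+\frac12\mathcal K_w$. A step of $\mathcal H_w$ can be performed by drawing $y\sim\mathcal G[t,f]$ and an independent fair bit $c$, and returning $y$ if $g_w(y)=c$ and $a_{w,c}$ otherwise. Until $z_w$ is sampled, the fitness values on $f_w$ are exactly these fair bits.

*Reduction to a program.* Generate a random program as follows. Draw independent fair bits $c_1,\dots,c_L$. For each $s$, draw an operator and parent indices as $\mathcal G$ would after the fitness sequence $c_1,\dots,c_{s-1}$. Define $\varphi_s$ by sampling this operator independently on every tuple of parents. Unused arguments receive the index zero and are ignored.

The distribution of this program does not depend on $w$. By Equation 2, its execution on $w$ has the same distribution as the first $L$ steps of $\mathcal H_w$ on $f_w$, up to and including the first visit to $z_w$. Since no program solves more than half of $W$, some $w$ is solved with probability at most $1/2$. For this index, $\tau(\mathcal H_w,f_w)\ge L/2=2^{n-3}$. □

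The upper and lower bounds now meet.

*Definition 4.* An arity *tolerates* $\epsilon$ if every sequence of symmetric classes of polynomial complexity has unbiased optimizers of that arity with polynomial runtime at radius $\epsilon$.

COROLLARY 6.3. *A fixed arity $k\ge3$ tolerates $\epsilon$ if and only if $\epsilon<1/2$. Unbounded arity tolerates $\epsilon$ if and only if $\epsilon<1$. Arity one tolerates no $\epsilon>0$.*

PROOF. The first statement combines Theorems 5.1 and 6.2. The second follows from Theorem 5.3 and the fact that a ball of radius one contains every optimizer. The third follows from Theorem 3.1 applied to OneMax. □

## 7. DISCUSSION AND FUTURE WORK

The results identify a use for crossover other than speed. Mutation must reach the optimum through an unlikely event, which a small perturbation can remove. Crossover can replace that event by a sequence of likely ones, and it can report through the fitness values whether they occurred. The reports become useless exactly when the adversary controls half of the probability.

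One case of the classification remains open. Two parents attain every radius below $1/2$ once two different fitness values have been seen, but Lemma 4.1 uses a third parent to see them. It is not proved here that two parents tolerate every $\epsilon<1/2$ on classes with a dominant plateau.

The constructions are complexity-theoretic. They keep a large archive, their constants grow quickly as $\epsilon$ approaches the threshold, and the factor $n$ in Theorem 5.1 is not claimed to be optimal. The class in Theorem 6.2 is not explicit. It would be useful to find a natural problem with the same behavior and, in view of Proposition 3.2, a practical genetic algorithm that is stable at a constant radius.

## 8. CONCLUSION

The norm on optimizer space gives a sharp measure of the fault tolerance of evolutionary search. Every unbiased mutation-only algorithm lies within $1/n$ of failure on a function with a unique optimum. With any fixed number of parents from three upward, every tractable symmetric problem remains tractable under all perturbations of a fixed size below one half, and this constant cannot be improved.

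## 9. REFERENCES

[1] ANTIPOV, D., DOERR, B., AND IVANOVA, A. Already moderate population sizes provably yield strong robustness to noise. arXiv:2404.02090 (2024).

[2] ARLAZAROV, V. L., DINIC, E. A., KRONROD, M. A., AND FARADZEV, I. A. On economical construction of the transitive closure of a directed graph. *Soviet Mathematics Doklady 11* (1970).

[3] AZAR, Y., BRODER, A. Z., KARLIN, A. R., LINIAL, N., AND PHILLIPS, S. Biased random walks. *Combinatorica 16* (1996).

[4] BULANOVA, N., AND BUZDALOV, M. Better fixed-arity unbiased black-box algorithms. arXiv:1804.05443 (2018).

[5] DOERR, B., JOHANNSEN, D., KÖTZING, T., LEHRE, P. K., WAGNER, M., AND WINZEN, C. Faster black-box algorithms through higher arity operators. In *Foundations of Genetic Algorithms* (2011).

[6] DOERR, B., AND WINZEN, C. Reducing the arity in unbiased black-box complexity. *Theoretical Computer Science 545* (2014).

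[7] DROSTE, S., JANSEN, T., AND WEGENER, I. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems 39* (2006).

[8] FEIGE, U., RAGHAVAN, P., PELEG, D., AND UPFAL, E. Computing with noisy information. *SIAM Journal on Computing 23* (1994).

[9] IMPAGLIAZZO, R., LEVIN, L. A., AND LUBY, M. Pseudo-random generation from one-way functions. In *ACM Symposium on Theory of Computing* (1989).

[10] LAUTEMANN, C. BPP and the polynomial hierarchy. *Information Processing Letters 17* (1983).

[11] LEHRE, P. K., AND WITT, C. Black-box search by unbiased variation. *Algorithmica 64* (2012).

[12] LOCKETT, A. J. *General-Purpose Optimization Through Information Maximization*. PhD thesis, University of Texas at Austin, 2012.

[13] LOCKETT, A. J., AND MIIKKULAINEN, R. A measure-theoretic analysis of stochastic optimization. In *Foundations of Genetic Algorithms* (2013).

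[14] MUSZYŃSKI, J., VARRETTE, S., BOUVRY, P., SEREDYŃSKI, F., AND KHAN, S. U. Convergence analysis of evolutionary algorithms in the presence of crash-faults and cheaters. *Computers and Mathematics with Applications 64*, 12 (2012), 3805–3819.

[15] NISAN, N., AND ZUCKERMAN, D. Randomness is linear in space. *Journal of Computer and System Sciences 52* (1996).

[16] ROWE, J. E., AND VOSE, M. D. Unbiased black box search algorithms. In *Genetic and Evolutionary Computation Conference* (2011).

[17] SANTHA, M., AND VAZIRANI, U. V. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences 33* (1986).

[18] SHANNON, C. E. The synthesis of two-terminal switching circuits. *Bell System Technical Journal 28* (1949).

[19] SRINIVASAN, A., AND ZUCKERMAN, D. Computing with very weak random sources. *SIAM Journal on Computing 28* (1999).

[20] SUDHOLT, D. Analysing the robustness of evolutionary algorithms to noise: Refined runtime bounds and an example where noise is beneficial. *Algorithmica 83* (2021).

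[21] VON NEUMANN, J. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.
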